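# Dynamic Pricing with a Prior on the Demand Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vendor holds $n$ units of inventory, faces a market whose size is of order $n$, and maximizes expected discounted revenue over an infinite horizon. The demand curve lies in a smooth family with $k\ge2$ unknown parameters, which must be learned from sales. Under regularity conditions, we show that the revenue an optimal policy loses to learning is of exact order $n^{(2k-2)/(4k-3)}$. The loss is thus $n^{2/5}$ for exponential demand and $n^{4/9}$ for logit demand, and the customary square-root rate appears only in the limit of many parameters.

For $k\ge3$ we also find the leading constant. A single policy attains it for every prior with a continuous density: after a brief pilot, it tests one price and then applies decay balancing to a fitted curve. Policies that experiment only through vanishing price perturbations miss even the optimal order. Finally, pooling data across stores can lower the exponent.

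**Keywords:** dynamic pricing; demand learning; decay balancing; regret.

## 1 Introduction

A publisher has printed a limited edition that will not be reprinted. She knows neither how many readers will take an interest nor how strongly they react to price. She can find out by trying unusual prices, but a low price wastes copies and a high price wastes time. She also expects to raise her price as copies become scarce, which will eventually trace out the demand curve at no extra cost. How much should she experiment, and how much revenue must she lose?

Aviv and Pazgal (2005), Araman and Caldentey (2009) and Farias and Van Roy (2010) introduced Bayesian learning into the inventory pricing model of Gallego and van Ryzin (1994). In their models the market size is uncertain but the reservation price distribution is known. Farias and Van Roy proposed *decay balancing* for the discounted problem, and proved that it earns at least a third of the optimal revenue under a Gamma prior and exponential reservation prices. They left uncertainty in price elasticity as an open direction. That problem is different in kind, since price then determines what is learned as well as how fast.

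We study the same discounted model when the demand curve has $k\ge2$ unknown parameters. We measure *regret*, the revenue lost relative to a clairvoyant who knows the curve, as inventory $n$ and market size grow in proportion. The optimal regret, under a prior or in the worst case, is of order
$$n^{\gamma},\qquad \gamma=\frac{2k-2}{4k-3}=\frac25,\ \frac49,\ \frac6{13},\ \dots$$
with no logarithmic factors. For $k\ge3$ we compute the constant in front of $n^\gamma$ and give a policy that attains it.

The exponent has a simple explanation. The marginal value of inventory grows at the discount rate (Hotelling 1931), so optimal prices drift upward. Once a small fraction $y$ of the stock is sold, prices have swept an interval of length about $y$. This supplies information of order $ny^{2k-1}$ about the hardest parameter. An initial experiment on $B$ units costs about $B$ and supplies information $B$, which the drift overtakes when $ny^{2k-1}=B$. Mispricing until then costs $ny/B$. Equating the two costs gives $B=n^\gamma$.

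Earlier work on parametric demand mostly finds logarithmic or square-root regret. Square-root lower bounds hold with inventory and a deadline (Besbes and Zeevi 2009, Wang et al. 2014), with unlimited inventory (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014), and with unlimited inventory and discounting (Feng et al. 2024). Our result shows that limited inventory and discounting together remove this barrier.

The closest work is den Boer and Zwart (2015), who observed that inventory-driven price changes provide free exploration. They obtain $O(\log^2T)$ regret over many short seasons, each of which benefits from the price variation in earlier ones. In a single long season that variation arrives late, and the delay determines the regret. Jia et al. (2024) find exponents that depend on how often demand curves can cross, but these arise from a ban on markups.

We borrow several ideas. The ratio of loss to information is central to Graves and Lai (1997). Wang et al. (2024) show that exploring at the outset, if at all, minimizes an approximation to regret in static problems. Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit 1995), an inequality applied to pricing by Keskin and Zeevi (2014). Logarithmic loss from re-solving a fluid model with known demand appears in Jasin (2014).

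Section 2 states the model. Section 3 treats a known demand curve and introduces the quantities that govern learning. Section 4 describes our policy, and Section 5 proves matching bounds. Section 6 considers multiple stores, and Section 7 concludes. All lemmas are proved in the appendix.

## 2 Problem Formulation

The vendor starts with $n$ units and posts a price $p_t\in[0,\infty]$ at each time $t\ge0$. Sales occur with intensity $nd_\theta(p_t)$, and only sales are observed. After stock-out, $p_t=\infty$. We set $d_\theta(\infty)=0$ and read any product containing this factor as zero. This is the model of Farias and Van Roy (2010), with $nd_\theta$ in place of the arrival rate times the purchase probability.

Time is measured so that the discount rate is one. A policy $\pi$ is a price process that is predictable with respect to past sales and an independent random seed. It may depend on $n$. Its revenue and regret are
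$$J^\pi_\theta=E_\theta\int_0^\infty ne^{-t}p_td_\theta(p_t)\,dt,\qquad \mathrm{Reg}^\pi(\theta)=J^*_\theta-J^\pi_\theta,$$
where $J_\theta^*=\sup_\pi J^\pi_\theta$.

The parameter lies in a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior, where $k\ge2$. By a *prior* we mean a continuous probability density $f$ on $\Theta$. The clairvoyant and Bayes-optimal values are
$$\tilde J=\int J^*_\theta f\,d\theta,\qquad J^*=\sup_\pi\int J^\pi_\theta f\,d\theta .$$

The family $d_\theta$ is defined on an open set $U\supset\Theta$. Write $\rho_\theta=-\partial_p\log d_\theta$ for the hazard rate and $\varphi_\theta=\nabla_\theta\log d_\theta$.

**Assumption 1.**

1. *The function $\log d_\theta(p)$ is smooth on $U\times[0,\infty)$. Each of its partial derivatives grows at most polynomially in $p$, locally uniformly in $\theta$.*
2. *The hazard rate $\rho_\theta(p)$ is positive and non-decreasing in $p$.*

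**Assumption 2.**

1. *Curves with distinct parameters agree at no more than $k-1$ positive prices.*
2. *For $w\ne0$, the function $w^\top\varphi_\theta$ has at most $k-1$ positive zeros, counted with multiplicity.*

Assumption 2 says, globally and infinitesimally, that $k$ prices identify the $k$ parameters. Both assumptions hold in the following cases.

- *Exponential demand:* $d_\theta(p)=\lambda e^{-p/r}$ with $\lambda,r>0$, so $k=2$.
- *Logit demand:* $d_\theta(p)=\lambda/(1+e^{(p-\mu)/r})$ with $\lambda,r>0$, so $k=3$. Here $1/d_\theta-1/d_{\theta'}$ is a sum of at most three exponentials. Also, $w^\top\varphi_\theta$ is a positive function times a combination of $1$, $p$ and $e^{-p/r}$. Rolle's theorem gives both zero counts.
- *Log-polynomial demand:* $\log d_\theta(p)=\theta_0-\sum_{j=1}^{k-1}\theta_jp^j$ with $\theta_1,\dots,\theta_{k-1}>0$, for any $k$.

We use the scales
$$m=k-1,\qquad \gamma=\frac{2m}{4m+1},\qquad \delta=n^{-1/(4m+1)},\qquad B=n^\gamma .$$
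They satisfy
$$B=\delta^{-2m}=n\delta^{2m+1},\qquad n\delta=B^2. \tag{1}$$
Throughout, $n$ is large and $C$ denotes a positive constant that may change from line to line. Asymptotic notation is uniform in $\theta\in\Theta$, and we often omit the subscript $\theta$.

## 3 Optimal Pricing

### 3.1 The Case of a Known Demand Curve

For $c>0$, let $\Psi(c)=\max_pd(p)(p-c)$. The maximizer $\hat p(c)$ is the unique solution of $p-1/\rho(p)=c$. Put
$$Q(c)=d(\hat p(c))=-\Psi'(c),\qquad X(c)=\int_0^\infty Q(ce^t)\,dt=\int_c^\infty \frac{Q(z)}z\,dz .$$
In the fluid model, $X(c)$ is the stock sold, as a fraction of $n$, if the marginal value of inventory starts at $c$ and grows at the discount rate. It decreases from $\infty$ to $0$. Let $c(y)$ be its inverse, and define
$$P(y)=\hat p(c(y)),\qquad V(y)=\Psi(c(y)).$$
Then $V'(y)=c(y)$ and $V(0+)=0$, so $V$ is concave. The fluid price $P(y)$ satisfies the decay balance equation
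$$\frac{d(P(y))}{\rho(P(y))}=V(y). \tag{2}$$
Write $c^\circ=c(1)$. The opening price is $p^\circ=P(1)$, and the fluid price path is $p^*_t=\hat p(c^\circ e^t)$.

We measure the loss from a price $p$ both per unit sold and per unit time:
$$L(p,y)=\frac{V(y)}{d(p)}-p+c(y),\qquad \ell_t(p)=\Psi(c^\circ e^t)-d(p)(p-c^\circ e^t).$$
Both are non-negative. They vanish only at $P(y)$ and $p_t^*$ respectively, and $\ell_0(p)=d(p)L(p,1)$.

**Lemma 1.** *The functions $c$, $P$ and $V$ are smooth in $(\theta,y)$ for $y>0$, and $\partial_yP<0$. For $y\le1$ we have $c(y)\le C\log(e/y)$. If $1/n\le y\le1$ and $|\theta'-\theta|\le n^{-1/10}$, then*
$$L_\theta(P_{\theta'}(y),y)\le(\log n)^C|\theta'-\theta|^2 .$$

**Lemma 2.** *Every policy satisfies*
$$\mathrm{Reg}^\pi(\theta)\ge E_\theta\int_0^\infty ne^{-t}\ell_t(p_t)\,dt-C\log n. \tag{3}$$
*Suppose $\pi$ offers the $j$th unit at a finite price $z_j$ until it sells, and let $y_j=(n-j+1)/n$. Then*
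$$\mathrm{Reg}^\pi(\theta)\le E_\theta\sum_{j=1}^n\min\{L(z_j,y_j),Cn\}+C\log n. \tag{4}$$

### 3.2 The Case of an Unknown Demand Curve

By Assumption 2, the vectors $\partial_p^j\varphi(p^\circ)$, $0\le j\le m$, form a basis of $\mathbb R^k$. Hence there is a unique $v=v(\theta)$, smooth in $\theta$, such that
$$h(p):=v^\top\varphi(p)=(p-p^\circ)^m+O(|p-p^\circ|^{m+1}).$$
A change of $\theta$ along $v$ is the hardest one to detect near the opening price. Define
$$g=v^\top\nabla_\theta P_\theta(1),\qquad \nu=d(p^\circ),\qquad s=-\partial_yP(1),$$
$$a=\tfrac12\partial_p^2L(p^\circ,1)=\tfrac12(\rho+\rho'/\rho)(p^\circ),$$
$$\kappa=\frac{s^{2m}}{(2m+1)\binom{2m}{m}^2},\qquad \chi=\inf_{p\ge0,\ h(p)\ne0}\frac{L(p,1)}{h(p)^2}.$$

Thus $g$ is the sensitivity of the opening price to the hard direction, and $a$ converts squared price error into lost revenue. The number $\chi$ is the lowest cost at which an experiment buys a unit of information about that direction.

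The number $\kappa$ measures the information supplied by the drift. It equals $s^{2m}\int_0^1\Lambda^2$, where $\Lambda$ is the monic Legendre polynomial of degree $m$ on $[0,1]$. Recall that $\Lambda$ has the smallest $L^2[0,1]$ norm among monic polynomials of its degree.

**Lemma 3.** *If $k\ge3$, then $g<0$. For exponential demand, $g>0$. If $k\ge3$, then $\chi$ is positive and continuous in $\theta$, and the infimum is attained. The minimizing prices are uniformly bounded, and $|h|$ is uniformly bounded away from zero at them.*

Our constant is
$$K(\theta)=\inf_{i>0}\Big\{\chi i+ag^2\int_0^\infty\frac{du}{i+\kappa u^{2m+1}}\Big\}. \tag{5}$$
In units of $B$, the first term is the cost of buying information $iB$ at the outset. The second is the cost of the mispricing that remains. When $g\ne0$ and $\chi>0$, the minimizer $i^*$ solves
$$\chi=ag^2\int_0^\infty\frac{du}{(i^*+\kappa u^{2m+1})^2}. \tag{6}$$
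With $\omega=\int_0^\infty(1+u^{2m+1})^{-2}du$, rescaling the integrals gives
$$i^*=\Big(\frac{\omega\,ag^2}{\chi\,\kappa^{1/(2m+1)}}\Big)^{1-\gamma},\qquad K=\frac{\chi\,i^*}{\gamma}. \tag{7}$$

## 4 The Test-and-Balance Policy

Our policy $\pi_{\rm tb}$ uses no prior and changes price only after a sale. Let $\tau_j$ be the time that unit $j$ spends on offer. The variables $n\tau_jd_\theta(z_j)$ are independent standard exponentials. Put $R=\delta^m\log^2n$.

1. **Pilot.** Sell $M$ units at each of $k$ fixed distinct positive prices. Take $M=\lceil B\rceil$ if $k=2$ and $M=\lceil B/\log n\rceil$ if $k\ge3$. Choose $\bar\theta\in\Theta$ so that the $k$ values of $1/d_{\bar\theta}$ are closest in Euclidean distance to the $k$ sample means of $n\tau_j$.

2. **Test** (only if $k\ge3$). Let $p^\dagger$ attain $\chi(\bar\theta)$. Sell $\lceil Bi^*(\bar\theta)/h_{\bar\theta}(p^\dagger)^2\rceil$ units at the price $p^\dagger$.

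3. **Balance.** Offer each remaining unit $j$ at the price $P_{\hat\theta}(y_j)$. The estimate $\hat\theta$ starts at $\bar\theta$ and is refitted as follows.

To *refit* from a set of sales, regress
$$Y_j=1-n\tau_jd_{\bar\theta}(z_j)$$
on $\varphi_{\bar\theta}(z_j)$ by least squares, and add the coefficient vector to $\bar\theta$. Call the result $\tilde\theta$; this is one step of Fisher scoring. Set $\hat\theta=\tilde\theta$ if the fit is unique and $|\tilde\theta-\bar\theta|\le2R$. Otherwise reject the fit and set $\hat\theta=\bar\theta$.

Let $b$ count the sales made in phase 3.

- If $k\ge3$, refit after every sale, using all sales from phases 2 and 3.
- If $k=2$, refit when $b=2^l\lceil n\delta\rceil$ for $l=0,1,\dots$, using the phase 3 sales that no earlier refit has used.

In both cases, no refit occurs once $b>n\sqrt\delta$.

## 5 Bounds on Performance Loss

We first show that the information from the test and from the drift add, just as they do in (5). This gives an upper bound for $\pi_{\rm tb}$. We then split the loss of an arbitrary policy into two parts. One pays for pricing errors, and the other pays for any information beyond what the drift supplies. Because no loss is counted twice, the two bounds have the same constant.

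### 5.1 An Upper Bound on Performance Loss

Let $\mathcal G$ be the event $|\bar\theta-\theta|\le R$.

**Lemma 4.** *We have $E_\theta|\bar\theta-\theta|^2\le C/M$ and $\Pr_\theta(\mathcal G^c)\le Ce^{-(\log n)^3/C}$.*

Let $I$ be the number of test units multiplied by $h_{\bar\theta}(p^\dagger)^2$, with $I=0$ if $k=2$. For $k\ge3$, Lemma 3 gives $I=(i^*+o(1))B$ on $\mathcal G$.

**Lemma 5.** *Consider a refit made when $n\delta/\log^5n\le b\le n\sqrt\delta$. Suppose it uses $b'$ sales from phase 3, and put $A=n(b'/n)^{2m+1}$. Then on $\mathcal G$, uniformly over $b$ and unit vectors $w$,*
$$E_\theta\big[(w^\top(\hat\theta-\theta))^2\,\big|\,\text{pilot}\big]\le\frac{(w^\top v)^2+o(1)}{I+\kappa A}.$$

**Theorem 1.** *Uniformly on $\Theta$,*
$$\mathrm{Reg}^{\pi_{\rm tb}}(\theta)\le Cn^{2/5}\quad(k=2),\qquad \mathrm{Reg}^{\pi_{\rm tb}}(\theta)\le(K(\theta)+o(1))\,n^\gamma\quad(k\ge3).$$

**Proof:** We bound the sum in (4). By Lemma 4, the event $\mathcal G^c$ contributes $o(1)$, so we work on $\mathcal G$. There $|\hat\theta-\theta|\le3R$ at all times.

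The pilot contributes $O(M)$. This is $O(B)$ for $k=2$ and $o(B)$ for $k\ge3$. During the test, $y_j=1-o(1)$, so the test contributes $(\chi i^*+o(1))B$.

Next consider the phase 3 units offered while $b\le n\sqrt\delta$. Again $y_j=1-o(1)$, and Taylor expansion gives
$$L(z_j,y_j)=a\big(\nabla_\theta P_\theta(1)^\top(\hat\theta-\theta)\big)^2+o(|\hat\theta-\theta|^2).$$

Suppose $k\ge3$. The units with $b<n\delta/\log^5n$ contribute at most $CR^2n\delta/\log^5n=CB/\log n$. By Lemma 5 and (1), the others contribute at most
$$\sum_{b\ge1}\frac{ag^2+o(1)}{i^*B+\kappa n(b/n)^{2m+1}}\le(ag^2+o(1))\,B\int_0^\infty\frac{du}{i^*+\kappa u^{2m+1}} .$$

Suppose $k=2$. By Lemma 4, the first $\lceil n\delta\rceil$ units contribute at most $Cn\delta/M\le CB$. After that, the estimate in force is based on at least $b/4$ sales. Lemma 5 bounds the remaining contribution by $C\sum_{b\ge n\delta}n^2/b^3\le CB$.

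Finally, in both cases the last refit has $A\ge n\delta^{m+1/2}/C$. By Lemmas 1 and 5, all units offered when $b>n\sqrt\delta$ together contribute at most
$$(\log n)^C\delta^{-m-1/2}=o(B).$$
Adding the contributions and using (5) completes the proof. ∎

### 5.2 A Lower Bound for Every Policy

The direction that is hardest to learn changes slightly as the price drifts. Choose $v_t$ so that the degree $m$ Taylor polynomial of $h_t=v_t^\top\varphi$ at $p^\circ$ is
$$(s\nu t)^m\,\Lambda\Big(\frac{p-p^\circ}{s\nu t}\Big).$$
This expression is a homogeneous polynomial of degree $m$ in $(p-p^\circ,t)$. Hence $v_t$ is smooth in $(t,\theta)$, and $v_0=v$. Since $p^*_t=p^\circ+s\nu t+O(t^2)$, we have
$$\nu\int_0^th_t(p^*_{t'})^2\,dt'=\kappa(\nu t)^{2m+1}(1+O(t)). \tag{8}$$

Given $\eta>0$, fix a smooth function $\psi$ with $0\le\psi'\le1$ that equals the identity on $[-\eta/2,\eta/2]$ and has $\psi'=0$ outside $[-\eta,\eta]$. Extend it continuously to $\infty$. For $\varepsilon\in(0,1)$, put $a_\varepsilon=(1-\varepsilon)\nu a$ and define $\ell_t^+$ by
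$$\ell_t(p)=a_\varepsilon\,\psi(p-p^*_t)^2+\ell^+_t(p). \tag{9}$$

**Lemma 6.** *Let $k\ge3$ and $\varepsilon\in(0,1)$. There exist $\eta,t_1>0$ such that, for all $\theta\in\Theta$, $0\le t'\le t\le t_1$ and $p\in[0,\infty]$, we have $\ell^+_{t'}(p)\ge0$ and*
$$d(p)h_t(p)^2\le(1+\varepsilon)\Big[\nu h_t(p^*_{t'})^2+\frac{\ell^+_{t'}(p)}{\chi}\Big]. \tag{10}$$
*The same conclusion holds in two variants.*

*(a) For $k=2$, it holds with $\chi$ replaced by some constant $\chi_0>0$.*

*(b) For $k\ge3$, it holds with $\chi$ replaced by any prescribed constant $\chi_0>0$, provided $C\,\mathbf 1\{|p-p^*_{t'}|>\eta_1\}$ is added to the right side for a suitable $\eta_1>0$.*

Call a sequence of policies *local* if, for every $\eta_1>0$, the expected amount of time in $[0,1]$ during which $|p_t-p_t^*|>\eta_1$ is $o(B/n)$. The expectation includes the prior.

**Theorem 2.** *Fix a prior $f$ and any sequence of policies. Let*
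$$\underline K=\liminf_{n\to\infty}\ n^{-\gamma}\int\mathrm{Reg}^\pi(\theta)f(\theta)\,d\theta .$$

1. *If $k\ge3$, then $\underline K\ge\int Kf\,d\theta$.*
2. *If $k=2$ and $g\ne0$ on $\Theta$, then $\underline K$ is at least a positive constant that does not depend on the policies.*
3. *If $k\ge3$ and the policies are local, then $\underline K=\infty$.*

**Proof:** We begin with part 1. Fix $\varepsilon$, and take $\eta$ and $t_1$ from Lemma 6. Fix also:

- a number $\bar u>0$;
- a smooth function $\iota(\theta)\ge i^*(\theta)$;
- a function $f_0\le f$ that is the square of a smooth function with compact support in the interior of $\Theta$.

Write $\mathbb E=\int f_0(\theta)E_\theta[\cdot]\,d\theta$, and let $\mathbb P$ be the corresponding measure. Put $\xi_t=p_t-p^*_t$ and
$$\mathcal L=n\int_0^{\delta\bar u}\ell_t(p_t)\,dt,\qquad \mathcal L^+=n\int_0^{\delta\bar u}\ell^+_t(p_t)\,dt .$$
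Regret is non-negative, so (3) gives $\underline K\ge\liminf\mathbb E\mathcal L/B$. By (1) and (9),
$$\mathcal L=B^2\int_0^{\bar u}a_\varepsilon\psi(\xi_{\delta u})^2\,du+\mathcal L^+ . \tag{11}$$

*Step 1: integration by parts.* Fix $u\le\bar u$ and let $t=\delta u$. Denote the sale times by $T_j$. With respect to a measure free of $\theta$, the history up to $t$ has density
$$\prod_{T_j\le t}nd_\theta(p_{T_j})\cdot\exp\Big(-n\int_0^td_\theta(p_{t'})\,dt'\Big);$$
see Brémaud (1981, Chapter VI). The gradient of its logarithm is
$$S_t=\sum_{T_j\le t}\varphi(p_{T_j})-n\int_0^td(p_{t'})\varphi(p_{t'})\,dt' .$$
Since $d|\varphi|^2$ is bounded, this compensated sum is a square-integrable martingale. Therefore $E_\theta S_t=0$ and
$$E_\theta(v_t^\top S_t)^2=E_\theta\,\mathcal I_t,\qquad \mathcal I_t:=n\int_0^td(p_{t'})h_t(p_{t'})^2\,dt' .$$

For a smooth vector field $F(\theta)$, put $\Sigma=F^\top S_t+\operatorname{div}(f_0F)/f_0$. Once the history is fixed, $p_t$ does not depend on $\theta$. Integrating by parts in $\theta$, and then integrating over histories, gives
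$$\mathbb E[\psi(\xi_t)\Sigma]=\mathbb E[\psi'(\xi_t)\,F^\top\nabla_\theta p^*_t]. \tag{12}$$

*Step 2: the cost of pricing errors.* Put $\kappa_u=\kappa(\nu u)^{2m+1}$ and $\sigma=(1-\varepsilon)/(1+\varepsilon)$. Take
$$F=w_uv_t,\qquad w_u=\frac{\sigma\nu ag}{\iota+\kappa_u}.$$
The divergence term in $\Sigma$ has bounded second moment, because $f_0$ is a smooth square. It depends only on $\theta$, so its cross term with $S_t$ has mean zero. Thus
$$\mathbb E[\Sigma^2/a_\varepsilon]=\mathbb E[w_u^2\mathcal I_t/a_\varepsilon]+O(1).$$
Also $v_t^\top\nabla_\theta p_t^*=g+O(t)$. Taking expectations in $Ba_\varepsilon\psi^2\ge2\psi\Sigma-\Sigma^2/(Ba_\varepsilon)$ and applying (12), we obtain
$$B\,\mathbb E[a_\varepsilon\psi(\xi_t)^2]\ge2\,\mathbb E[w_ug]-\mathbb E\Big[\frac{w_u^2}{a_\varepsilon}\frac{\mathcal I_t}B\Big]-C\,\mathbb P(|\xi_t|>\eta/2)-o(1), \tag{13}$$
uniformly in $u\le\bar u$.

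*Step 3: the cost of information.* By (8) and (10),
$$\frac{\mathcal I_t}B\le(1+\varepsilon)\Big(\kappa_u+\frac{\mathcal L^+}{\chi B}\Big)+o(1). \tag{14}$$
Our choice of weights gives
$$\frac{(1+\varepsilon)w_u^2}{a_\varepsilon}=\frac{\sigma\nu ag^2}{(\iota+\kappa_u)^2}.$$
By (6) and $\iota\ge i^*$, the integral of this expression over $u\ge0$ is at most $\chi$ for every $\theta$.

Substitute (14) into (13) and integrate over $u\le\bar u$. The negative term involving $\mathcal L^+$ is at most $\mathbb E\mathcal L^+/B$ in size, so the last term of (11) covers it. Moreover, (11) implies
$$\int_0^{\bar u}\mathbb P(|\xi_{\delta u}|>\eta/2)\,du\le C\,\mathbb E\mathcal L/B^2 .$$
Changing variables from $\nu u$ to $u$, we arrive at
$$\Big(1+\frac CB\Big)\frac{\mathbb E\mathcal L}B\ge\sigma\int f_0\,ag^2\int_0^{\nu\bar u}\Big[\frac1{\iota+\kappa u^{2m+1}}+\frac{\iota}{(\iota+\kappa u^{2m+1})^2}\Big]du\,d\theta-o(1).$$

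Let $n\to\infty$, then $\bar u\to\infty$, and then $\iota\to i^*$ uniformly. By (5) and (6), $\underline K\ge\sigma\int Kf_0$. Letting $f_0\to f$ in $L^1$ and $\varepsilon\to0$ proves part 1.

For parts 2 and 3, fix $\varepsilon=1/2$ and repeat the argument with $\chi_0$ in place of $\chi$, both in (10) and in (5)–(7). Variant (a) of Lemma 6 gives part 2. In variant (b), locality makes the added term contribute $o(1)$ to the expectation of (14). By (7), the resulting lower bound is a positive multiple of $\chi_0^\gamma$. Since $\chi_0$ is arbitrary, part 3 follows. ∎

Part 3 separates this problem from pricing with unlimited inventory, where shrinking price perturbations attain or nearly attain the optimal order (den Boer and Zwart 2014, Keskin and Zeevi 2014). Here a perturbation of size $\xi$ around the opening price costs about $\xi^2$ per sale but buys only about $\xi^{2m}$ of the information that matters.

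### 5.3 The Cost of Learning

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $f$ be any prior.*

1. *If $k=2$ and $g\ne0$ on $\Theta$, as for exponential demand, then $\tilde J-J^*$ and $\inf_\pi\sup_\theta\mathrm{Reg}^\pi(\theta)$ are both of exact order $n^{2/5}$.*
2. *If $k\ge3$, then $K$ is positive and continuous, and*
$$\tilde J-J^*\sim n^{\frac{2k-2}{4k-3}}\int Kf\,d\theta,\qquad \inf_\pi\sup_\theta\mathrm{Reg}^\pi(\theta)\sim n^{\frac{2k-2}{4k-3}}\max_\Theta K .$$

*The policy $\pi_{\rm tb}$ attains the order in part 1 and both constants in part 2.*

**Proof:** Positivity and continuity of $K$ follow from Lemma 3 and (7). The claims about $\tilde J-J^*$ combine Theorems 1 and 2. Worst-case regret is at least the average regret under any prior. Choosing priors concentrated near a maximizer of $K$ gives the worst-case constant. ∎

## 6 Multiple Stores

Suppose $N$ stores share the demand curve $nd_\theta$, serve independent customer streams, and pool their data. Store $l$ holds $\lfloor ny^l\rfloor$ units, where $1\ge y^1>\dots>y^N>0$. Regret is summed over stores. Unequal inventories lead to distinct opening prices $p^l=P(y^l)$, so the stores sweep different parts of the curve.

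**Theorem 4.** *Let $2\le N\le k-1$, and redefine $m=\lfloor(k-1)/N\rfloor$. Some policy has regret $O(n^{2m/(4m+1)})$ uniformly on $\Theta$. If $N\le k-2$, this order is optimal under every prior.*

For logit demand, a second store therefore reduces regret from order $n^{4/9}$ to $O(n^{2/5})$.

**Proof:** Define $\delta$, $B$ and $R$ from the new $m$. Lemma 2 and its proof apply to each store, with its initial stock fraction in place of $1$.

*Upper bound.* Run the pilot at one store with $M=\lceil B\rceil$, keeping the others closed. The expected delay is $O(B/n)$ and costs $O(B)$. From then on, each store prices every new unit by decay balancing with the latest estimate.

For $j=0,1,\dots$, put $b=2^j\lceil n\delta\rceil$. Wait until every store has sold $b$ units priced with the current estimate. Then refit from the first $b$ such sales at each store. Stop refitting once $b>n\sqrt\delta$.

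While stock fractions remain near their initial values, all sale rates are of order $n$. Chernoff bounds then show that, outside an event of probability $O(n^{-2})$, no store prices more than $Cb$ units in any of these rounds. By (4), this exceptional event and $\mathcal G^c$ together cost $O(1)$.

Condition on the history at the start of a round, with neither failure having occurred. The prices entering the next regression are then deterministic. At store $l$ they sweep, almost uniformly, an interval of length of order $b/n$ that starts at some $z^l=p^l+o(1)$.

Since $N(m+1)\ge k$, Assumption 2 and compactness show that, for every unit vector $w$, some derivative of $w^\top\varphi_{\bar\theta}$ of order at most $m$ is bounded away from zero at some $z^l$. By Taylor expansion, the least eigenvalue of the Gram matrix is at least $A/C$, where $A=n(b/n)^{2m+1}$. The noise thus contributes at most $C/A$ to the mean squared error.

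Since $Nm\le k$, Assumption 2 also lets us match the linearization remainder and its first $m-1$ derivatives at every $z^l$ by a function $\beta^\top\varphi_{\bar\theta}$ with $|\beta|=O(R^2)$. Step 3 in the proof of Lemma 5 then bounds the bias by $O(R^2)=o(A^{-1/2})$. Rejecting a fit can only reduce the error on $\mathcal G$. Hence the new estimate has mean squared error at most $C/A$.

The first round costs $O(n\delta/M)=O(B)$. The later rounds cost at most $C\sum_jb/A=O(B)$. By Lemma 1, the units priced with the final estimate cost at most $(\log n)^C\delta^{-m-1/2}=o(B)$.

*Lower bound.* Choose $v(\theta)$ so that $h=v^\top\varphi$ has a zero of order $m$ at each of $p^1,\dots,p^{N-1}$ and a zero of order $k-1-(N-1)m$ at the highest price $p^N$. Normalize its leading Taylor coefficient at $p^N$ to one. By Assumption 2, $v$ is unique and smooth, and $h>0$ above $p^N$. When $N\le k-2$, the zero at $p^N$ has order at least two. Formula (15) in the appendix, applied to store $N$, then gives $v^\top\nabla_\theta p^N<0$.

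Take $\eta$ small, and let $\mathcal L$ be the sum over stores of $n\int_0^\delta\ell_t(p_t)\,dt$. Each store satisfies $d(p)h(p)^2\le C(t^{2m}+\ell_t(p))$ for $t\le\delta$. The pooled score is the sum of the stores' orthogonal score martingales. So with $F=v$ we have $\mathbb E\Sigma^2\le C(B+\mathbb E\mathcal L)$.

Apply (12) to the price error $\xi_t$ of store $N$. Either the right side of (12) is bounded away from zero, or $\mathbb P(|\xi_t|>\eta/2)$ is. Using Cauchy–Schwarz in the first case, we obtain in both cases
$$\mathbb E\,\psi(\xi_t)^2\ge\frac1{C(B+\mathbb E\mathcal L)}.$$
Integrating over $t\le\delta$ gives $\mathbb E\mathcal L\ge B^2/(C(B+\mathbb E\mathcal L))$. Hence $\mathbb E\mathcal L\ge B/C$, and (3) completes the proof. ∎

## 7 Discussion and Conclusions

With limited inventory and discounting, the cost of learning a demand curve lies strictly between the logarithmic and square-root rates, and its exponent counts the unknown parameters. The decay balance equation shows why every parameter matters. The right price depends on the level and slope of demand at that price, but also on the value of the remaining stock. That value depends on demand at prices that have not yet been charged.

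For $k\ge3$, one test price supplies the missing information as cheaply as any adaptive scheme, to leading order. By (7), the test accounts for a fraction $\gamma$ of the total regret.

We have not determined the leading constant for $k=2$. In that case estimation errors and the price drift are both of order $\delta$, so errors themselves generate information at leading order. Our bounds are asymptotic and concern a fixed family of curves. They exclude demand that vanishes at a finite price, where information per sale can be unbounded. It would also be of interest to find the corresponding exponents for several products that share resources.

# Appendix

## A Proofs for Section 3

**Proof of Lemma 1.** Work on a compact neighborhood of $\Theta$ in $U$, where $\rho\ge\underline\rho>0$. Write "poly" for a polynomial bound that is uniform on this neighborhood.

The map $p\mapsto p-1/\rho(p)$ has derivative at least one. Hence $\hat p$ is smooth in $(\theta,c)$, has polynomially bounded derivatives, and satisfies $\hat p'>0$. Also $c<\hat p(c)\le c+1/\underline\rho$.

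It follows that $Q(c)\le Ce^{-\underline\rho c}$ and that each derivative of $Q$ is bounded by $Q(c)\,\mathrm{poly}(c)$. So $X$ is smooth, with $X'(c)=-Q(c)/c<0$. This gives the smoothness claims, the sign of $\partial_yP$, and the bound on $c(y)$.

Since $-\Psi'=Q=\rho(\hat p)\Psi$, we have for $z\ge c$
$$Q(z)\le\mathrm{poly}(z)\,Q(c)\,e^{-\underline\rho(z-c)} .$$
Therefore, at $c=c(y)$,
$$|\nabla_\theta c(y)|=\frac{c\,|\nabla_\theta X(c)|}{Q(c)}\le\mathrm{poly}(c).$$
For $y\ge1/n$ this yields $|P_{\theta'}(y)-P_\theta(y)|\le(\log n)^C|\theta'-\theta|$.

Both $L$ and $\partial_pL$ vanish at $P(y)$. By (2),
$$\partial_p^2L(p,y)=\frac{d(P(y))}{d(p)}\cdot\frac{\rho(p)^2+\rho'(p)}{\rho(P(y))}.$$
Between $P_\theta(y)$ and $P_{\theta'}(y)$, the first factor is $1+o(1)$ and the second is at most $(\log n)^C$. Taylor's theorem completes the proof. ∎

**Proof of Lemma 2.** Integration by parts gives
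$$\int_0^\infty e^{-t}\Psi(c^\circ e^t)\,dt=\Psi(c^\circ)-c^\circ X(c^\circ)=V(1)-c^\circ .$$
Expected sales are at most $n$. Hence
$$J^\pi_\theta\le nc^\circ+E_\theta\int_0^\infty ne^{-t}d(p_t)(p_t-c^\circ e^t)\,dt=nV(1)-E_\theta\int_0^\infty ne^{-t}\ell_t(p_t)\,dt .$$
In particular, $J^*_\theta\le nV(1)$.

Now put $V_x=nV(x/n)$ and $\epsilon_x=V_x-V_{x-1}-c(x/n)$. By concavity and Lemma 1,
$$\epsilon_x\ge0,\qquad\sum_{x=1}^n\epsilon_x\le V_1\le C\log n .$$
At the price $p$, the expected discount factor until the next sale is $\beta=nd(p)/(1+nd(p))$. Direct calculation gives
$$V_x-\beta(p+V_{x-1})=\beta\big(L(p,x/n)+\epsilon_x\big).$$
Here $\beta L\le L$, and also $\beta L\le nV(1)+c(1/n)\le Cn$.

Multiply the identity by the discount factor at the previous sale, sum over units, and take expectations. The left side telescopes to $nV(1)-J_\theta^\pi$, which is therefore at most the right side of (4). This proves (4).

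The choice $z_j=P_\theta(y_j)$ shows that $J^*_\theta\ge nV(1)-C\log n$. Together with the upper bound on $J_\theta^\pi$, this proves (3). ∎

**Proof of Lemma 3.** The function $c\mapsto c+\int_0^\infty e^{-t}\Psi(ce^t)\,dt$ has value $V(1)$ and derivative zero at $c^\circ$. Also $\nabla_\theta\Psi(c)=\Psi(c)\varphi(\hat p(c))$. Thus
$$v^\top\nabla_\theta V(1)=\int_0^\infty e^{-t}\Psi(c^\circ e^t)h(p^*_t)\,dt .$$
Differentiate the logarithm of (2) along $v$. Using $h(p^\circ)=0$ and $v^\top\nabla_\theta\rho=-h'$, we get
$$2ag=\frac{h'(p^\circ)}{\rho(p^\circ)}-\int_0^\infty e^{-t}\frac{\Psi(c^\circ e^t)}{\Psi(c^\circ)}h(p^*_t)\,dt. \tag{15}$$

By Assumption 2, $h$ has no positive zero other than $p^\circ$. So $h(p^*_t)>0$ for $t>0$. If $k\ge3$, then $h'(p^\circ)=0$, and hence $g<0$.

For exponential demand, $h(p)=p-p^\circ$ and the ratio inside the integral equals $e^{-h(p_t^*)/r}$. Since $xe^{-x/r}\le r/e$, we obtain $2ag\ge r(1-1/e)>0$.

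Finally, let $k\ge3$. The loss $L(\cdot,1)$ has a nondegenerate minimum at $p^\circ$ and grows at least exponentially. The function $h^2$ vanishes to order at least four at $p^\circ$ and grows at most polynomially. So $h^2/L$ extends continuously to $\Theta\times[0,\infty]$, with value zero at $p^\circ$ and at $\infty$.

Its maximum over $p$, which is $1/\chi$, is therefore attained, positive and continuous in $\theta$. The maximizers stay uniformly away from $p^\circ$ and $\infty$. At those prices $L$ is bounded away from zero, and so is $h^2=L/\chi$. ∎

## B Proofs for Section 5

**Proof of Lemma 4.** By Assumption 2, the map from $\theta$ to the values of $1/d_\theta$ at the pilot prices is injective and has a nonsingular Jacobian. Its inverse is therefore Lipschitz on the image of the compact set $\Theta$. It follows that $|\bar\theta-\theta|$ is at most $C$ times the error in the vector of sample means.

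Each sample mean averages $M$ independent exponential variables with bounded mean. The claims follow from the variance formula and the Chernoff bound, since $MR^2\ge\log^3n$ and $R\to0$. ∎

**Proof of Lemma 5.** Condition on the history just before the first unit used in the regression goes on offer. On $\mathcal G$, the $o(\cdot)$ and $O(\cdot)$ bounds in Steps 1 and 3 hold on every sample path. Write $\bar\varphi=\varphi_{\bar\theta}$ and $\Delta=b'/n$. The range of $b$ and the definition of the policy imply
$$\Delta\le\sqrt\delta,\qquad I\Delta=o(A),\qquad R^2(I+A)\to\infty,\qquad R^4(I+A)\to0. \tag{16}$$
Indeed, $I\le CB$, $I+A\ge B/C$, and $B/(\log n)^C\le A\le\delta^{-3m-1/2}$.

*Step 1: the design.* Let $z$ be the first phase 3 price used in the regression. It is determined by the conditioning, and $z=p^\circ+o(1)$. The $l$th such price is
$$z+sl/n+o(\Delta).$$
For $k=2$, this holds because the estimate is constant over these sales. For $k\ge3$, it holds because the estimate stays within $2R=o(\Delta)$ of $\bar\theta$.

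Let $W$ be the matrix with columns $\partial_p^j\bar\varphi(z)/j!$ for $0\le j\le m$. Its inverse is bounded and has last row $v^\top+o(1)$. The $j$th coordinate of $W^{-1}\bar\varphi(p)$ is $(p-z)^j+O(|p-z|^{m+1})$. Put
$$T=\operatorname{diag}(\Delta^m,\dots,\Delta,1)\,W^{-1},$$
and let $\mathbf e$ be the last coordinate vector.

At the $l$th phase 3 price, $T\bar\varphi$ has coordinates $\Delta^m((sl/b')^j+o(1))$. At the test price, it equals $(h_{\bar\theta}(p^\dagger)+o(1))\mathbf e+O(\Delta)$. By (16), the Gram matrix $G=\sum_j\bar\varphi(z_j)\bar\varphi(z_j)^\top$ therefore satisfies
$$TGT^\top=A(H+o(1))+(1+o(1))\,I\,\mathbf e\mathbf e^\top,\qquad H_{jj'}=\int_0^1(su)^{j+j'}du .$$

Put $\Gamma=AH+I\mathbf e\mathbf e^\top$ and $Z=\Gamma^{-1/2}T$. Both are determined by the conditioning. Since $H$ is uniformly positive definite,
$$ZGZ^\top=\mathrm{Id}+o(1),\qquad G^{-1}=Z^\top(\mathrm{Id}+o(1))Z .$$

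The extremal property of $\Lambda$ gives
$$(\mathbf e^\top\Gamma^{-1}\mathbf e)^{-1}=\min\{x^\top\Gamma x:\ \mathbf e^\top x=1\}=I+\kappa A .$$
For a unit vector $w$, we have $Tw=(w^\top v+o(1))\mathbf e+O(\Delta)$. By (16), $\Delta^2/A=o(1/(I+A))$. Hence
$$|Zw|^2=\frac{(w^\top v)^2+o(1)}{I+\kappa A},\qquad\|G^{-1}\|\le\frac C{I+A}. \tag{17}$$

*Step 2: the noise.* Put $D=d_{\bar\theta}/d_\theta$ and $\zeta_j=D(z_j)(1-n\tau_jd_\theta(z_j))$. Then
$$Y_j=\bar\varphi(z_j)^\top(\theta-\bar\theta)+q(z_j)+\zeta_j,\qquad q:=1-D-\bar\varphi^\top(\theta-\bar\theta).$$
The $\zeta_j$ are martingale differences with conditional variance $1+o(1)$ and bounded conditional fourth moment. The vector $\Xi=Z\sum_j\bar\varphi(z_j)\zeta_j$ thus has second moment matrix $\mathrm{Id}+o(1)$.

Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12) states that martingale differences $X_j$ satisfy
$$E\Big(\sum X_j\Big)^4\le C\,E\Big(\sum E[X_j^2\mid\text{past}]\Big)^2+C\sum EX_j^4 .$$
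Since $\sum_j|Z\bar\varphi(z_j)|^2=k+o(1)$, it gives $E|\Xi|^4\le C$.

The noise contributes $(Zw)^\top(\mathrm{Id}+o(1))\,\Xi$ to $w^\top(\tilde\theta-\theta)$. This term has second moment at most $(1+o(1))|Zw|^2$ and fourth moment at most $C(I+A)^{-2}$.

*Step 3: the bias.* On bounded price intervals, $q$ and its first $m$ derivatives are $O(R^2)$. Using $W^{-1}$, choose $\beta$ with $|\beta|=O(R^2)$ so that $\tilde q=q-\beta^\top\bar\varphi$ and its first $m-1$ derivatives vanish at $z$. Then $|\tilde q(p)|\le CR^2|p-z|^m$ at every price in the regression. There are $O(I)$ test units, so
$$\sum_j\tilde q(z_j)^2\le CR^4(I+A).$$

The remainder $q$ contributes $\beta+G^{-1}\sum_j\bar\varphi(z_j)\tilde q(z_j)$ to $\tilde\theta-\theta$. By Cauchy–Schwarz and (17), the norm of this vector is at most
$$|\beta|+\|G^{-1}\|^{1/2}\Big(\sum_j\tilde q(z_j)^2\Big)^{1/2}=O(R^2).$$
By (16), this is $o((I+A)^{-1/2})$. So $\tilde\theta$ satisfies the claimed bound, and $E|\tilde\theta-\theta|^4\le C(I+A)^{-2}$.

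*Step 4: rejection.* If the fit is rejected, then $|\tilde\theta-\theta|>R\ge|\hat\theta-\theta|$. Rejection therefore adds at most
$$R^2\Pr(|\tilde\theta-\theta|>R)\le\frac{C}{R^2(I+A)^2}=o\Big(\frac1{I+A}\Big)$$
to the mean squared error, again by (16). ∎

**Proof of Lemma 6.** Write $\xi=p-p^*_{t'}$. Let $\eta_1$ be small, and take $t_1\le\eta_1$.

First suppose $|\xi|\le\eta_1$. Then $d(p)=\nu(1+O(\eta_1))$ and $\ell_{t'}(p)=\nu a\xi^2(1+O(\eta_1))$. Since $|\psi(\xi)|\le|\xi|$, we have for small $\eta_1$
$$\ell^+_{t'}(p)\ge\tfrac12\varepsilon\nu a\xi^2,$$
whatever the value of $\eta$. The Taylor polynomial of $h_t$ is homogeneous of degree $m$ in $(p-p^\circ,t)$, so
$$|h_t(p)-h_t(p^*_{t'})|\le C\eta_1^{m-1}|\xi| .$$
Using $(x+y)^2\le(1+\varepsilon/2)x^2+(1+2/\varepsilon)y^2$, we obtain
$$d(p)h_t(p)^2\le(1+\varepsilon)\,\nu h_t(p^*_{t'})^2+C_\varepsilon\,\eta_1^{2m-2}\,\ell^+_{t'}(p), \tag{18}$$
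where $C_\varepsilon$ does not depend on $\eta_1$. If $k\ge3$, then $m\ge2$. We may then fix $\eta_1$ so small that the last coefficient is at most $1/\max_\Theta\chi$, or at most $1/\chi_0$ in variant (b).

Now suppose $|\xi|>\eta_1$. For small $t_1$ we have $|p-p^\circ|\ge\eta_1/2$, so $\ell_0(p)$ is bounded below by a positive constant. The functions $d$ and $d|\varphi|^2$ are bounded. Hence, as $t_1$ and $\eta$ tend to zero,
$$\ell^+_{t'}(p)\to\ell_0(p),\qquad d(p)h_t(p)^2\to d(p)h(p)^2,$$
uniformly in $p$ and $\theta$. By the definition of $\chi$, we have $dh^2\le\ell_0/\chi$. So for small $t_1$ and $\eta$, the function $\ell^+_{t'}$ is bounded away from zero on this region, and (10) holds.

For the variants, note that $dh_t^2\le C$ on this region. This gives (b) at once. For (a), the lower bound on $\ell^+_{t'}$ still holds and gives $dh_t^2\le C\ell^+_{t'}$ here. Together with (18), this proves (10) with a sufficiently small constant $\chi_0$. ∎
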